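# A Sharp Threshold for Making Matrices with Random Denominators Optimally Sparse

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The matching algorithm of Hoffman and McCormick finds a sparsest matrix with a given row space when the non-zero entries are non-degenerate. We ask how many random bits per entry can replace that assumption. Take any real matrix with $n$ columns whose pattern permits full row rank, and divide its non-zeros by independent uniform integers from $\{1,\ldots,q\}$, where $\log q\sim\kappa(\log n)^2/\log\log n$. If $\kappa>1/4$, the algorithm is optimal with high probability. If $0<\kappa<1/4$, then with high probability it misses the optimum by at most $n^{2-2\sqrt\kappa+o(1)}$ non-zeros, and an example attains this exponent. The same construction defeats the algorithm on randomly signed uniform integer entries for every $\kappa<1/2$; for those entries we prove no matching upper bound. In contrast, random prime denominators of $O(\log n)$ bits give optimality with high probability on every such pattern.

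## 1. Introduction

Sparse matrix algorithms often plan their work from the positions of the non-zeros alone. The usual justification is that accidental cancellation has probability zero when the entries are random real numbers. Stored numbers have finitely many digits, however, and a matrix has exponentially many minors in which an accident can occur. This paper measures how many digits the justification needs for the Sparseness Problem (SP):

> Given an $m\times n$ matrix $A$ of full row rank, choose a non-singular $T$ that minimizes the number of non-zeros of $TA$.

Hoffman and McCormick (1982) solve (SP) by their Sequential Algorithm (SA) when $A$ has the Matching Property (MP), which says that every submatrix has rank equal to the size of a maximum matching in its pattern. Chang and McCormick (1992) give a faster method under the same assumption. Some assumption is needed, since (SP) is NP-hard (Stockmeyer, in the 1982 paper) and hard to approximate (Gottlieb and Neylon (2010)).

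For arbitrary patterns, the only guarantee we know for random entries comes from applying the lemma of Schwartz (1980) to every minor (see, *e.g.*, Marx (2009)). This can take order $n$ bits per entry. For completely dense patterns, the singularity estimates of Vempala, Wang and Woodruff (2020) and of Karingula and Lovett (2021) show that random integers of $O(\log n)$ bits suffice. We shall see that this does not extend to all patterns.

Define the **loss** of (SA) to be the number of non-zeros in its output minus the minimum possible number. Logarithms are natural, and
$$\Lambda=\frac{(\log n)^2}{\log\log n}.$$
Let $u$ and $v$ be uniform on $\{1,\ldots,q\}$, drawn independently for each non-zero, where $\log q\sim\kappa\Lambda$ for a fixed $\kappa>0$. We consider patterns that permit full row rank. The following statements hold with high probability, *i.e.*, with probability tending to 1 as $n\to\infty$.

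- If the non-zeros of any real matrix are divided by the $v$'s, the loss is zero for $\kappa>1/4$ and at most $n^{2-2\sqrt\kappa+o(1)}$ for $\kappa<1/4$. For each $\kappa<1/4$, a pattern with randomly signed entries $\pm1/v$ attains this exponent.
- With random signs, there are also patterns with loss greater than $n$ for integers $\pm u$ when $\kappa<1/2$, and for fractions $\pm u/v$ when $\kappa<1/6$. The upper bound covers fractions, so for them order $\Lambda$ bits are necessary and sufficient. It does not cover integers.
- If the denominators are instead random primes, $O(\log n)$ bits give zero loss.

At $\kappa=1/4$ we have $n=\exp\big((\sqrt2+o(1))\sqrt{\log q\log\log q}\big)$. This is also the number of random integers below $q$ needed before some of them multiply to a square, a threshold that arises in factoring (Pomerance (1996); Croot, Granville, Pemantle and Tetali (2012)). We borrow from that work the separation of small and large prime factors.

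Section 2 constructs the example. Section 3 reduces the upper bounds to a question about one row, and shows that only a limited family of cancellations has to be excluded. Section 4 excludes them for two kinds of random denominator. Section 5 discusses the scope of the results, and Section 6 lists open questions. Two arithmetic estimates are proved in the Appendix.

## 2. Unexpected Cancellation with Random Entries

Let $N_i$ be the set of columns in which row $i$ is non-zero, and let $N(W)=\bigcup_{i\in W}N_i$. For $i=1,\ldots,m$, (SA) uses bipartite matching to find the smallest $W\ni i$ that minimizes $|N(W)|-|W|$ in the current matrix. It sets $U=W\setminus\{i\}$, picks columns $G$ with $A_{UG}$ non-singular, and uses the rows in $U$ to make row $i$ zero on $G$.

Suppose that every row has a **slack column**, in which no other row is non-zero. Then $A$ has full row rank and $|N(W)|\ge|N_i|+|W|-1$, so $U=\emptyset$ and (SA) changes nothing. Such a matrix need not be optimally sparse. In
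$$
\left(\begin{array}{cccc|cccc}
1&0&0&0&1&1/2&1/3&1/6\\
0&1&0&0&1&1&0&0\\
0&0&1&0&1&0&1&0\\
0&0&0&1&1&0&0&1
\end{array}\right), \tag{1}
$$
each lower row can exchange one non-zero of row 1 for a non-zero in a slack column. Making all three exchanges also clears column 5, because $1/2+1/3+1/6=1$.

We want such identities to occur with random entries. The first tool is a form of the pigeonhole argument for dense subset sum problems (compare Impagliazzo and Naor (1996)). The empty sum counts as a subset sum.

**Theorem 1.** Let $z_0,\ldots,z_k$ be independent copies of a symmetric integer-valued random variable of absolute value at most $H$. The probability that $z_0$ is not a subset sum of $z_1,\ldots,z_k$ is at most $\log_2((k+1)H+1)/(k+1)$.

*Proof.* Write $z_j=(1-2\epsilon_j)x_j$, where $x_j=|z_j|$ and the $\epsilon_j$ are independent fair bits. Fix $x$, and partition $\{0,1\}^{k+1}$ into classes by the value of $\sum\epsilon_jx_j$. There are at most $S=(k+1)H+1$ classes.

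Call a coordinate *frozen* if it is constant on the class of $\epsilon$, and let $f$ be the number of frozen coordinates. That class has at most $2^{k+1-f}$ members. Hence $\mathbf E\,2^f\le S$, and $\mathbf E f\le\log_2S$ by convexity. After averaging over $x$ the coordinates are exchangeable, so coordinate 0 is frozen with probability at most $\log_2S/(k+1)$.

If it is not frozen, some $\epsilon'$ in the same class differs from $\epsilon$ on a set $J\ni0$, and
$$\sum_{j\in J}z_j=\sum_j(\epsilon'_j-\epsilon_j)x_j=0.$$
Thus $-z_0$ is a subset sum of the others. Since $z_0$ is symmetric and independent of the others, the same bound applies to $z_0$. □

Theorem 1 is useful for fractions only when their common denominator has few digits compared with the number of fractions. We shall therefore offer so many exchanges that we can keep just those whose denominators have small prime factors. An integer is **$y$-smooth** if it has no prime factor above $y$. Canfield, Erdős and Pomerance (1983, Theorem 3.1) show that, uniformly in $q\ge1$,
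$$|\{v\le q\mid v\text{ is }q^{1/\lambda}\text{-smooth}\}|\ \ge\ q\,\lambda^{-(1+o(1))\lambda}\qquad(\lambda\to\infty). \tag{2}$$

We treat three kinds of entry together. Each is $\pm u/v$, where the sign, $u\in\{1,\ldots,q^{e_1}\}$ and $v\in\{1,\ldots,q^{e_2}\}$ are uniform and independent. We call $u$ and $v$ the numerator and denominator, without reducing to lowest terms. Put $\theta=e_1/2+e_2$.

| kind | $(e_1,e_2)$ | $\theta$ |
|---|---|---|
| integers | $(1,0)$ | $1/2$ |
| reciprocals | $(0,1)$ | $1$ |
| fractions | $(1,1)$ | $3/2$ |

**Theorem 2.** Fix one of the three kinds, and fix $\kappa,\varepsilon>0$ with $\theta\kappa<1/4$. For every large $n$ there is a pattern with $n$ columns, including a slack column for each row, with the following property. If its non-zeros are drawn independently with $\log q\le\kappa\Lambda$, then with high probability the loss of (SA) is at least
$$n^{2-2\sqrt{\theta\kappa}-\varepsilon}.$$

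*Proof.* Put $\alpha=\sqrt{\theta\kappa}$, and choose $\delta>0$ with $5\delta<\min(\varepsilon,1-2\alpha)$. Set
$$y=n^\alpha,\qquad \rho=n^{-\kappa/\alpha-\delta},\qquad k=\lceil n^{\alpha+\delta}\rceil,\qquad d=\lceil n^\delta\rho^{-\theta}\rceil .$$
In this proof, smooth means $y$-smooth. For $\lambda=\kappa\log n/(\alpha\log\log n)$ we have $q^{1/\lambda}\le y$ and $\lambda^\lambda=n^{\kappa/\alpha+o(1)}$. By (2), for large $n$ a numerator is smooth with probability at least $\rho^{e_1}$, and a denominator with probability at least $\rho^{e_2}$.

*The pattern.* A **gadget** consists of $4k$ dense $d\times d$ blocks on a diagonal, together with $d$ **hub columns** that are non-zero in all its $4kd$ rows. Place
$$h=\left\lfloor \frac{n}{2(8k+1)d}\right\rfloor$$
gadgets on disjoint rows and columns. Add $D=n-h(8k+1)d\ge n/2$ **long rows**, each non-zero in every column of every gadget. Finally, give every row a slack column. There are then exactly $n$ columns. Since $\theta\kappa/\alpha=\alpha$, we have $kd=O(n^{2\alpha+3.5\delta})$, and so $h\ge n^{1-2\alpha-4\delta}$ for large $n$.

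Fix a long row, with entries $t_j$, and a gadget. We show that with probability $1-o(1)$ the gadget can remove a non-zero from the long row.

*Choosing the exchanges.* For each of the following numbers, reveal only whether it is smooth: the denominators of the $t_j$ in the gadget's columns, the denominators of the gadget's entries in its hub columns, and the numerators of the entries in its blocks.

Put $M=n^\delta\rho^{-e_1/2}$, so that $d\rho^{e_2}\ge M\ge n^\delta$. Except with probability at most $e^{-M}$, some hub column $c$ has a smooth denominator in $t_c$. Choose the first one.

In a given block, consider the rows $r$ for which $a_{rc}$ has a smooth denominator, and the columns $j$ for which $t_j$ does. By Chernoff's bound there are at least $M/2$ of each, except with probability at most $2e^{-M/8}$. The probability that none of the entries $a_{rj}$ at their crossings has a smooth numerator is then at most
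$$\exp(-\rho^{e_1}M^2/4)=\exp(-n^{2\delta}/4).$$
So with probability $1-o(1)$ every block contains a crossing $(r,j)$ with a smooth numerator. Choose the first one in each block, and associate with the block the number
$$z=t_j\,a_{rc}/a_{rj}.$$

Condition on the revealed information, assuming that all these choices succeeded. Then $t_c$ and the $4k$ numbers $z$ are independent. Each $z$ is distributed as
$$\pm\,t\,\frac{uv}{\tilde u\tilde v}, \tag{3}$$
where all factors and the fair sign are independent, $t$ is distributed as $t_c$, $u$ and $v$ are a fresh numerator and denominator, and $\tilde u$ and $\tilde v$ are a numerator and denominator conditioned to be smooth.

The least common multiple $\Delta$ of the smooth numbers up to $q$ is at most $q^y$. Hence $\Delta^3z$ is an integer of absolute value at most $q^{3y+3}$. Divide the blocks into four groups of $k$. By Theorem 1, an independent copy of (3) fails to be a subset sum of a given group with probability
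$$\eta=O\big((y\log q+\log n)/k\big)=o(1).$$

*Reaching the hub entry.* The target $t_c$ does not have the distribution (3), so we split it. Draw fresh $u,v,\tilde u,\tilde v$ as in (3), and put $u'=u-\tilde u$ and $v'=v-\tilde v$. Then
$$t_c=\frac{t_c}{\tilde u\tilde v}\,(uv-u'v-uv'+u'v'). \tag{4}$$
Given $\tilde u$, each of $u$ and $|u'|$ lies in $\{0,\ldots,q^{e_1}\}$ and takes any one value with probability at most $2/q^{e_1}$. The corresponding statement holds, independently, for $v$ and $|v'|$. Allowing another factor of 2 for the sign, each of the four terms $\omega$ of (4) satisfies
$$\Pr(\omega=x)\le8\Pr(z=x)\qquad(x\ne0).$$
These terms are independent of the blocks' numbers, and zero is always a subset sum. Assign one term to each group. With probability at least $1-32\eta$, every term is a subset sum of its group. Then $t_c$ is the sum of the numbers $z$ over some set $J$ of blocks.

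*Counting the gain.* For each block in $J$, subtract $t_j/a_{rj}$ times its chosen row $r$ from the long row. This clears the $|J|$ chosen columns and the hub column $c$. It fills only $|J|$ slack columns, since the long row was already non-zero throughout the gadget. At least one non-zero is gained.

By Markov's inequality, with high probability this succeeds for at least half of the $Dh$ pairs of a long row and a gadget. Different gadgets affect disjoint columns, so the gains add. Only multiples of gadget rows are added to long rows, so the transformation is non-singular. As (SA) changes nothing, its loss is at least $Dh/2\ge n^{2-2\alpha-\varepsilon}$. □

In particular, these matrices fail (MP) with high probability. Thus, for any constant $C$, randomly signed uniform integers of $C\log n$ bits do not ensure (MP), or even the optimality of (SA), on all patterns.

## 3. Flats and the One Row Problem

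We now turn to upper bounds on the loss. Define the **ideal count** of row $i$ by
$$c_i=\min_{W\ni i}\big(|N(W)|-|W|+1\big).$$
Let $\mu_i$ be the least number of non-zeros obtainable by adding a combination of the other rows to row $i$. Hoffman and McCormick show that $\mu_i=c_i$ under (MP). For other matrices, they guarantee the ideal counts by having (SA) treat unexpected zeros as non-zeros. The following short argument works with or without that device.

**Theorem 3.** If $A$ has full row rank, the loss of (SA) is at most $\sum_i(c_i-\mu_i)$.

*Proof.* The rows of a non-singular $T$ can be permuted so that its diagonal has no zero. Hence $TA$ has at least $\sum\mu_i$ non-zeros.

Step $i$ of (SA) leaves row $i$ supported in $N(W)\setminus G$, whose size is the current value of $c_i$. It remains to check that the step increases no $c_j$. Let $X\ni j$ minimize the submodular function $f(X)=|N(X)|-|X|$ before the step. If $i\notin X$, the step leaves $f(X)$ unchanged. If $i\in X$, then $f(X\cap W)\ge f(W)$, so submodularity gives $f(X\cup W)\le f(X)$. The step does not enlarge $N(X\cup W)$. In either case $c_j$ does not increase. □

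To study $\mu_i$ we pass to syndromes, as in coding theory. Fix $i$, write $N=N_i$, and let $L$ be the span of the other rows. Let $x_j$ be the image of the $j^{\text{th}}$ unit vector in $\mathbf R^n/L$, and put
$$t=\sum_{j\in N}a_{ij}x_j,\qquad r_i=\dim\operatorname{span}\{x_j\mid j\in N\}.$$
Then $\mu_i$ is the least number of the vectors $x_1,\ldots,x_n$ whose span contains $t$.

Let $R$ index the other rows and $Z$ the columns outside $N$, so that $A_{RZ}$ is the *zero-section* of row $i$. Counting dimensions gives
$$r_i=|N|+\operatorname{rank}A_{RZ}-\dim L.$$
By König's theorem, $c_i$ is given by the same formula with $\dim L$ replaced by $m-1$ and $\operatorname{rank}A_{RZ}$ by the size of a maximum matching in $A_{RZ}$. Hence $r_i=c_i$ for all $i$ if $A$ has the

**Zero-section Property (ZP):** $A$ has full row rank, and each zero-section has rank equal to the size of its maximum matching.

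Call a pattern **admissible** if it has a matching that covers all rows. For such a pattern, (ZP) is ensured by the non-vanishing of one minor of order $m$ and $m$ minors of smaller order. If the non-zeros are independent and each takes any one value with probability at most $1/Q$, Schwartz's lemma gives
$$\Pr(\text{(ZP) fails})\le m^2/Q. \tag{5}$$

It remains to compare $\mu_i$ with $r_i$. A **flat** is a subspace spanned by some of the $x_j$. It is **short** if its dimension is less than $r_i$. Thus $\mu_i<r_i$ exactly when $t$ lies in a short flat. For a flat $F$, put
$$K(F)=\{j\in N\mid x_j\notin F\}.$$
This set is non-empty when $F$ is short, and only the entries $a_{ij}$ with $j\in K(F)$ affect whether $t\in F$. The flats themselves do not depend on the values in row $i$. The next theorem says that there are few short flats that test few entries.

**Theorem 4.** At most $n^{2k-1}/k!$ short flats have $|K(F)|=k$.

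*Proof.* There are at most $n^k/k!$ choices of $K=K(F)$. The vectors $x_j$ with $j\in N\setminus K$ span a subspace of $F$ of dimension at least $r_i-k$. Since $\dim F\le r_i-1$, adding at most $k-1$ further vectors $x_j$, with $j\notin K$, gives a spanning set of $F$. There are at most $n-1$ candidates, and so at most $n^{k-1}$ ways to choose these vectors. □

When $r_i-\mu_i$ is large, we can choose a flat that imposes many independent conditions. Call $F$ **$s$-spread** if $K(F)$ can be partitioned into $s$ sets, possibly empty, each indexing vectors that are linearly independent modulo $F$. Every $F$ is $s$-spread for $s\ge|K(F)|$. We use the theorem of Edmonds (1965) that a finite family of vectors can be partitioned into $s$ independent sets if every subfamily $J$ has rank at least $|J|/s$.

**Theorem 5.** Let $n\ge3$ and $g>0$. If $\mu_i\le r_i-g$, then $t$ lies in a short flat $F$ that is $s$-spread for every integer $s\ge2|K(F)|(\log n)/g$.

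*Proof.* Put $\gamma=g/(2\log n)$ and $H_k=1+1/2+\cdots+1/k$, with $H_0=0$. Among flats containing $t$, choose $F$ to minimize
$$\dim F+\gamma H_{|K(F)|}.$$
The minimum is at most $\mu_i+\gamma H_n<r_i$, so $F$ is short.

Let $k=|K(F)|$ and $J\subseteq K(F)$. The flat $F'=F+\operatorname{span}\{x_j\mid j\in J\}$ contains $t$ and has $|K(F')|\le k-|J|$. By minimality,
$$\dim F'-\dim F\ \ge\ \gamma(H_k-H_{k-|J|})\ \ge\ \gamma|J|/k\ \ge\ |J|/s.$$
The left side is the rank of $J$ modulo $F$, so Edmonds' theorem applies. □

We estimate the chance of lying in a spread flat by Hölder's inequality, following the method of Halász (1977). For a real random variable $\xi$ with finitely many values and an even $s\ge2$, let
$$E_s(\xi)=\Pr\big(\xi^{(1)}+\cdots+\xi^{(s/2)}=\xi^{(s/2+1)}+\cdots+\xi^{(s)}\big),$$
where the $\xi^{(l)}$ are independent copies of $\xi$. Multiplying $\xi$ by a non-zero constant does not change $E_s(\xi)$.

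**Theorem 6.** Fix the other rows, and let the entries of row $i$ be independent, each with finitely many values. If $s$ is even and $F$ is $s$-spread, then
$$\Pr(t\in F)\le\prod_{j\in K(F)}E_s(a_{ij})^{1/s}.$$

*Proof.* Work modulo $F$, in any coordinates. Let $K_1,\ldots,K_s$ be the partition, and let $\phi_l$ be the characteristic function of $Y_l=\sum_{j\in K_l}a_{ij}x_j$. Write $\mathcal M$ for the limit of averages over growing cubes centered at the origin. For any random vector $Y$ with finitely many values and characteristic function $\phi$, we have $\mathcal M\phi=\Pr(Y=0)$. By Hölder's inequality,
$$\Pr(t\in F)=\mathcal M\prod_l\phi_l\le\prod_l\big(\mathcal M|\phi_l|^s\big)^{1/s}.$$
Now $\mathcal M|\phi_l|^s$ is the probability that $s/2$ independent copies of $Y_l$ have the same sum as $s/2$ further copies. The vectors indexed by $K_l$ are independent, so the sums must agree coefficient by coefficient. This has probability $\prod_{j\in K_l}E_s(a_{ij})$. □

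## 4. Two Kinds of Random Denominator

Throughout this section $B$ is any real $m\times n$ matrix with an admissible pattern, and
$$a_{ij}=b_{ij}/v_{ij},$$
where the $v_{ij}$ are independent. We begin with prime denominators, whose reciprocals have almost no additive relations.

**Theorem 7.** Let the $v_{ij}$ be uniform on a set of $Q\ge4n^4$ primes greater than $n$. With probability at least $1-3n^4/Q$, the matrix $A$ has full row rank, $\mu_i=c_i$ for all $i$, and (SA) solves (SP).

*Proof.* Fix $i$ and the other rows, and let $F$ be a short flat with $|K(F)|=k$. If $k=1$, then $t\notin F$. Otherwise let $s$ be the even member of $\{k,k+1\}$, so that $F$ is $s$-spread.

Suppose that two sums of $s/2$ prime reciprocals agree. For each prime $p$, its multiplicities on the two sides must be congruent modulo $p$. They are at most $s/2\le n<p$, so they are equal. Hence
$$E_s(a_{ij})\le(s/2)!\,Q^{-s/2}\le(k/Q)^{s/2},$$
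and Theorem 6 gives $\Pr(t\in F)\le(k/Q)^{k/2}$.

By Theorem 4 and $k!\ge k^{k/2}$, the probability that $\mu_i<r_i$ for some $i$ is at most
$$\sum_{k\ge2}\big(n^2/\sqrt Q\big)^k\le2n^4/Q.$$
Always $\mu_i\le r_i$, so (5) and Theorem 3 complete the proof. □

In particular, every admissible pattern can be filled with numbers $1/p$, where $p=O(n^4\log n)$, so that no equivalent matrix has fewer than $\sum c_i$ non-zeros. A guarantee based on the pattern alone therefore cannot improve on that of (SA), even for entries of $O(\log n)$ bits. For patterns in which every $c_i$ equals $n-m+1$, an analogous existence statement over small finite fields follows from the GM-MDS theorem of Lovett (2018) and Yildiz and Hassibi (2018).

The order $\log n$ cannot be lowered. Take $m$ rows with slack columns and two further full columns, so that each $c_i=3$. If numerators and denominators are at most $q$ and $m>2q^4$, two rows are proportional on the full columns, and a non-zero can be removed.

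Uniform denominators are harder, because some of them are smooth. We need two estimates. In both, $0<\delta<1$ and $\kappa>0$ are fixed, $n$ is sufficiently large in terms of them, and
$$s\text{ is even},\qquad 2\le s\le n^2,\qquad y=sn^\delta=n^\alpha,\qquad X_0=n^{60/\delta}.$$
Every positive integer factors uniquely as $fw$, where $f$ is $y$-smooth and $w$ is **$y$-rough**, meaning that all its prime factors exceed $y$. The first estimate says that a large rough part behaves much like a prime.

**Theorem 8.** If $X\ge X_0$ and $w$ is uniform on the $y$-rough integers up to $X$, then $E_s(1/w)^{1/s}\le n^{-8}$. (The proof is in the Appendix.) □

Call $v=fw\le q$ **$y$-bad** if $q/f<X_0$. The second estimate says how rare this is.

**Theorem 9.** If $\log q\ge\kappa\Lambda$, a uniform $v\in\{1,\ldots,q\}$ is $y$-bad with probability at most $n^{\delta-(1-\delta)\kappa/\alpha}$. (The proof is in the Appendix.) □

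We combine them by letting $y$ depend on the number of entries that a flat tests.

**Theorem 10.** Fix $\kappa,\varepsilon>0$. Let the denominators of row $i$ be uniform on $\{1,\ldots,q\}$ with $\log q\ge\kappa\Lambda$, and let the other rows be arbitrary and fixed. Then
$$\Pr\big(r_i-\mu_i>n^{1-2\sqrt\kappa+\varepsilon}\big)=O(n^{-2}),$$
where the constant depends only on $\kappa$ and $\varepsilon$.

*Proof.* Put $g=\lfloor n^{1-2\sqrt\kappa+\varepsilon}\rfloor+1$. Choose $\delta\in(0,1)$ so small that
$$\frac{(1-\delta)\kappa}{2\delta}\ge5,\qquad 2\sqrt\kappa-2\sqrt{(1-\delta)\kappa}+3\delta\le\frac\varepsilon2. \tag{6}$$
For $1\le k\le n$, let $s_k$ be the least even integer that is at least $2k(\log n)/g$. For large $n$ we have $2\le s_k\le n^2$. By Theorem 5, it suffices to show for each $k$ that, with probability $1-O(n^{-3})$, the vector $t$ lies in no short $s_k$-spread flat with $|K(F)|=k$.

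Fix $k$, write $s=s_k$ and $y=sn^\delta=n^\alpha$, and let $\beta$ be the probability that a denominator is $y$-bad. We claim that
$$\Pr(\text{row }i\text{ has at least }k/2\text{ bad denominators})\le n^{-3}. \tag{7}$$

If $s\le n^\delta$, then $\alpha\le2\delta$. Theorem 9 and (6) give $\beta\le n^{-4}$, and (7) follows.

If $s>n^\delta$, then $s\le4k(\log n)/g$ for large $n$. Hence $k\ge gn^{\alpha-2\delta}$ and $k\ge n^\delta/(4\log n)$. Since $\alpha+(1-\delta)\kappa/\alpha\ge2\sqrt{(1-\delta)\kappa}$, Theorem 9 and (6) give
$$\frac{n\beta}{k}\le\frac{n^{1-\alpha-(1-\delta)\kappa/\alpha+3\delta}}{g}\le n^{-\varepsilon/2}.$$
With $l=\lceil k/2\rceil$, the probability in (7) is at most
$$\binom nl\beta^l\le(2en^{-\varepsilon/2})^l\le2^{-l}\le n^{-3}.$$
This proves the claim.

Now condition on the smooth parts $f_j$ of the denominators in row $i$, and suppose that fewer than $k/2$ denominators are bad. The rough parts remain independent, the $j^{\text{th}}$ being uniform on the $y$-rough integers up to $q/f_j$. For any flat with $|K(F)|=k$, Theorem 8 applies to more than $k/2$ of the indices in $K(F)$. If $F$ is $s$-spread, Theorem 6 then gives $\Pr(t\in F)\le n^{-4k}$. By Theorem 4, the sum over all short flats of this kind is at most $n^{-2k-1}\le n^{-3}$. □

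Applying Theorem 10 to each row, and using (5) and Theorem 3, we obtain the final theorem.

**Theorem 11.** Fix $\kappa,\varepsilon>0$. Let $B$ be any real $m\times n$ matrix with an admissible pattern. Form $A$ by dividing its non-zeros by independent uniform integers from $\{1,\ldots,q\}$, where $\log q\ge\kappa\Lambda$. With probability $1-O(1/n)$, uniformly in $B$ and $q$, the matrix $A$ has full row rank and the loss of (SA) is at most
$$m\big\lfloor n^{1-2\sqrt\kappa+\varepsilon}\big\rfloor .$$
In particular, if $\kappa>1/4$, then (SA) solves (SP) with probability $1-O(1/n)$. □

Theorem 2 for reciprocals shows that both the constant $1/4$ and the exponent $2-2\sqrt\kappa$ are best possible. By averaging, the signs in that example can be fixed in advance. Conditioning on signs and numerators shows that Theorem 11 also covers random fractions.

## 5. Practicalities

The example of Section 2 has rows with many non-zeros, and some such rows are unavoidable. Suppose that an admissible pattern has at most $d$ non-zeros per row, and that the entries are independent, each taking any one value with probability at most $1/Q$. Each short flat then contains $t$ with probability at most $1/Q$. By Theorems 3 and 4 and (5), (SA) is optimal except with probability $O(n^{2d}/Q)$. For bounded $d$, therefore, $O(\log n)$ random bits of any of our kinds suffice.

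Constraint matrices often contain exact rows of zeros and ones alongside rows of measured data. Theorem 10 allows this, since it assumes nothing about the other rows, and so does the one row argument in Theorem 7. For example, the latter shows that a vector of random prime reciprocals of $O(\log n)$ bits is, with high probability, at Hamming distance $n-\dim L$ from any given subspace $L$. Volk (2026) constructs such a vector deterministically over the rationals, using polynomially many bits.

Random integers cannot replace random denominators in this one row statement. Enlarge (1) to have $k$ lower rows, and put independent integers $\pm u$ in the right half of row 1. By Theorem 1, that row can be made sparser with high probability whenever $\log q=o(k)$. Against arbitrary other rows, uniform integers thus need a number of bits linear in $n$.

All our threshold statements are asymptotic, and the loss in Theorem 2 is a vanishing fraction of the non-zeros. The proof shows that the cancellations exist, but gives no efficient way to find them.

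## 6. Further Questions and Conclusion

For uniform random denominators we have determined, to first order, how many bits make (SA) optimal on every admissible pattern, and the exponent of its worst loss below that point. The main remaining case is that of integer entries throughout the matrix. There Theorem 2 shows that $\log q\ge(1/2-o(1))\Lambda$ is necessary, while the best sufficient bound we know is of order $n$. Is order $\Lambda$ sufficient? Section 5 shows that a proof would have to use the randomness of several rows together.

For random fractions, the critical value of $\kappa$ lies between $1/6$ and $1/4$. What is it? Finally, our upper bounds establish optimality without establishing (MP). Can every pattern be filled with rationals of $O(\log n)$ bits so that (MP) itself holds?

## Appendix.

Both proofs use Rankin's device of bounding a count by an Euler product, as in Croot *et al.* (2012). The opening observation about reciprocals goes back at least to Karatsuba (1995).

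*Proof.* (of Theorem 8) Suppose that
$$1/w_1+\cdots+1/w_{s/2}=1/w_{s/2+1}+\cdots+1/w_s.$$
No prime divides exactly one of the $w_l$, since it would remain in the denominator on one side only. So every prime dividing $w_1\cdots w_s$ does so to a power $a\ge2$. The power $p^a$ can be distributed among the $s$ factors in at most $s^a$ ways.

Put $\sigma=1-\delta/6$, and give each solution the weight $(X^s/(w_1\cdots w_s))^\sigma\ge1$. The number of $y$-rough solutions with all $w_l\le X$ is then at most
$$X^{\sigma s}\prod_{p>y}\Big(1+\sum_{a\ge2}(sp^{-\sigma})^a\Big). \tag{8}$$
Since $y\le n^3$, we have $y^{2\sigma-1}\ge yn^{-\delta}=s$. Hence $sp^{-\sigma}\le y^{\sigma-1}\le1/2$ for $p>y$ and large $n$. Also
$$\sum_{p>y}p^{-2\sigma}\le3y^{1-2\sigma}\le3/s.$$
The product in (8) is therefore at most $\exp\big(2s^2\sum_{p>y}p^{-2\sigma}\big)\le e^{6s}$.

The primes in $(y,X]$ already supply $X/(2\log X)$ rough integers. Consequently
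$$E_s(1/w)^{1/s}\le2e^6X^{-\delta/6}\log X.$$
For large $n$ the right side is decreasing in $X\ge X_0$, and at $X_0$ it is $O(n^{-10}\log n)$. □

*Proof.* (of Theorem 9) Note that $\delta\le\alpha\le3$. Put $\tau=(1-\delta)\log\log n/\log y$, which is at most $1/2$ for large $n$. The smooth part of $v$ equals a given $f$ with probability at most $1/f$. Thus
$$\Pr(v\text{ is bad})\le\sum_{f\ y\text{-smooth}}\frac1f\Big(\frac{fX_0}{q}\Big)^\tau=q^{-\tau}X_0^\tau\prod_{p\le y}(1-p^{\tau-1})^{-1}.$$
Here $q^{-\tau}\le n^{-(1-\delta)\kappa/\alpha}$ and $X_0^\tau\le(\log n)^{60/\delta^2}$. The logarithm of the product is
$$O\Big(y^\tau\sum_{p\le y}1/p\Big)=O\big((\log n)^{1-\delta}\log\log n\big)=o(\log n).$$
So the last two factors together are at most $n^\delta$ for large $n$. □
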